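\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}

\begin{document}

\title{Estimating dense basis covariance matrices from\\ compositional data with few shared zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative abundances do not determine the covariance matrix of the latent log-abundances. Existing theory resolves this by assuming that almost every entry of each row is zero or small. We show that a small, even vanishing, fraction of zeros at unknown positions is enough when the nonzero entries have few ties. Suppose that $H\le 2\log p$ populations of $p$ taxa share about $d$ zeros per row, in a pattern far from bipartite. Suppose also that the log-abundances are sub-Gaussian and that each nonzero covariance has conditional density at most $1/\sigma$ given the others. Then, up to logarithmic factors, $\sigma^{-2}(p/d)^{2/H}$ samples per population suffice to estimate every entry as accurately as from absolute abundances. The estimator solves a semidefinite program when $d\gtrsim\sqrt p$, and its integer version covers all $d\ge\log p$. A lower bound shows that with logarithmically fewer samples every estimator has constant worst-case error, provided $\sigma\lesssim p^{-1/2}$ and $\log p\lesssim d\le p/(C\log p)^H$. Joint estimation therefore changes the exponent of the sample complexity. A companion result for fixed matrices covers factor models in which most pairs of taxa are correlated and the sample size barely exceeds $\log p$.
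\end{abstract}

\section{Introduction}

A sequencing experiment reports the proportions $X_j=W_j/\sum_k W_k$ of $p$ microbial taxa, while the abundances $W_j>0$ remain hidden. Questions about co-occurrence concern the basis covariance matrix $\Omega=\mathrm{Cov}(\log W)$. What the data reveal is the variation matrix \citep{aitchison}, with entries
\[
\Theta_{jk}=\mathrm{Var}\{\log(X_j/X_k)\}=\Omega_{jj}+\Omega_{kk}-2\Omega_{jk}.
\]
Adding $b\one^\top+\one b^\top$ to $\Omega$ leaves $\Theta$ unchanged, so some assumption is unavoidable.

The standard assumption is sparsity \citep{friedman,fang}. \citet{cao} proved that the matrices with at most $s$ correlated pairs form an identifiable class exactly when $s<(p-1)/2$, for $p\ge5$. They obtained approximate identifiability when each row has $\ell_1$ norm $o(p)$. \citet{molstad} began from the principle of choosing the sparsest matrix that fits $\Theta$, and studied a convex relaxation for $H$ populations with a common sparsity pattern. Their theory requires each taxon to be correlated with $o(p)$ others. In their error bounds, pooling populations saves at most a factor $\log p$ in sample size.

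Two questions remain. Taxa that respond to common nutrients or host conditions have a dense covariance matrix, so how many zeros are really needed? And can several populations make estimation possible where a single population cannot?

In this article we answer both questions for matrices whose nonzero entries have few ties. Some such restriction is needed, because a large set of equal covariances can be shifted to zero. Our findings are as follows.
\begin{itemize}
\item[(i)] We characterize the zero patterns for which almost every matrix is the sparsest one that fits $\Theta$. As few as $p+1$ of the $\binom p2$ pairs need be uncorrelated (Proposition~\ref{prop:id}).
\item[(ii)] Suppose the log-abundances are sub-Gaussian, $H\le2\log p$, and the shared zeros contain a graph of degree about $d$ that is far from bipartite. Under a deterministic bound on ties, a semidefinite program gives entrywise error of order $\log(2p/d)\sqrt{\log(p)/n}$ from $n$ samples per population (Theorem~\ref{thm:fixed}). For any fixed fraction $d/p$, this is the rate of the latent sample covariance matrix.
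\item[(iii)] Suppose instead of the deterministic bound that the nonzero entries have conditional densities at most $1/\sigma$. Then
\begin{equation}\label{eq:nstar}
n_*=\sigma^{-2}(p/d)^{2/H}
\end{equation}
samples suffice, up to logarithmic factors. This holds for the semidefinite program if $d\ge C\sqrt p$ and for its integer version if $d\ge\log p$ (Theorem~\ref{thm:generic}). With $cn_*/\log p$ samples every estimator has constant worst-case error, provided $\sigma\le c/\sqrt p$ and $C\log p\le d\le p/(C\log p)^H$ (Theorem~\ref{thm:lower}).
\item[(iv)] In the setting of (iii), take Gaussian log-abundances, $d\ge\log^5p$ and largest eigenvalues $o(\sqrt{d/\log p})$. With further logarithmic factors in the sample size, a refitted estimator equals the latent sample covariance matrix to first order (Theorem~\ref{thm:eff}).
\end{itemize}

For example, if $d=p^{2/3}$, then $\sigma^2n_*$ is $p^{2/3}$ for one population, $p^{1/3}$ for two and $p^{1/6}$ for four. Even the total number of samples falls by a power of $p$ as populations are added.

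\section{Methodology}

\subsection{Identifiability from few zeros}

Let $\Omega_{(h)}$ be the basis covariance matrix of population $h\in[H]$. Write $\bO_{jk}=(\Omega_{(1)jk},\dots,\Omega_{(H)jk})^\top$ for the $(j,k)$th fiber, put $\bo_j=\bO_{jj}$, and define $\bT_{jk}$ likewise. Thus
\[
\bT_{jk}=\bo_j+\bo_k-2\bO_{jk}\in\R^H .
\]
The \emph{zero graph} $Z$ has vertex set $[p]$ and consists of the pairs $jk$, $j\ne k$, with $\bO_{jk}=0$. We call the other pairs of distinct taxa \emph{active}. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

A \emph{competitor} of $\bO$ is a different array of symmetric matrices with the same $\bT$ and at least as many zero off-diagonal fibers.

\begin{prop}\label{prop:id}
Let $p\ge4$. Suppose that for every pair $e$, every connected component of $Z\setminus\{e\}$ contains an odd cycle. Then Lebesgue almost every array with zero graph $Z$ has no competitor. If the condition fails, every array with zero graph $Z$ has a competitor, which is positive definite when all $\Omega_{(h)}$ are close enough to $I_p$.
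\end{prop}

For $p\ge6$, two triangles joined by a path through the remaining taxa satisfy the condition with $p+1$ edges. All proofs are in the Appendix.

Sampling error calls for a quantitative form of the odd cycle condition. Fix $\kappa\in(0,1]$ and let $1\le d\le p$. A \emph{$d$-weighting} is a symmetric matrix $w\in[0,1]^{p\times p}$ with zero diagonal and row sums at most $d$, such that
\begin{equation}\label{eq:weight}
Q_w:=\Diag(w\one)+w\succeq\kappa d\,I_p .
\end{equation}
Here $f^\top Q_wf=\sum_{j<k}w_{jk}(f_j+f_k)^2$. The least eigenvalue of $Q_w$ is a classical measure of distance from bipartiteness \citep{desai}.

We will assume that some $d$-weighting is supported on $Z$. This holds with $\kappa=1/2$ if the taxa can be partitioned into groups of $d+1\ge3$ mutually uncorrelated taxa. It holds with $\kappa=1/3$, with high probability, if $d\ge C\log p$ and pairs belong to $Z$ independently with probability $d/(2p)$. Further zeros never destroy the property.

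\subsection{The estimator}\label{sec:est}

Let $\widehat\bT_{jk}$ collect the sample variances, with divisor $n$, of $\log(X_j/X_k)$ in the $H$ populations. Given a tolerance $\epsilon>0$, put
\[
J=\lceil\log_2\{16p/(\kappa d)\}\rceil,\qquad R=12\epsilon/\sqrt\kappa,\qquad \rho=4JR .
\]
We look for variances such that the pairs with nearly zero fitted covariance support a $d$-weighting. To make this search convex, give each taxon a finite list $\mathcal L_j\subset\R^H$ of candidates for $\bo_j$, as described in Section~\ref{sec:comp}. A \emph{node} $u=(j_u,x_u)$ is a taxon together with one of its candidates, and $\mathcal N_j$ is the set of nodes of taxon $j$.

\medskip\noindent\textbf{Step 1.} Find symmetric matrices $M$ and $V$, indexed by nodes, that satisfy the following constraints for all $j,k,u,v$, where $\mu_u=M_{uu}$:
\begin{align}
&M\succeq0,\qquad \textstyle\sum_{u\in\mathcal N_j}\mu_u=1,\qquad \sum_{v\in\mathcal N_k}M_{uv}=\mu_u,\label{eq:c1}\\
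&0\le V_{uv}\le M_{uv},\qquad V_{uv}=0\text{ unless }j_u\ne j_v\text{ and }\|\widehat\bT_{j_uj_v}-x_u-x_v\|\le5\epsilon,\label{eq:c2}\\
&\textstyle\sum_vV_{uv}\le d\mu_u,\qquad \Diag(V\one)+V\succeq\kappa d\Diag(\mu).\label{eq:c3}
\end{align}

\noindent\textbf{Step 2.} Regard $\mu$ as a probability distribution on each list. Let $\widetilde\bo_j$ be any point of $\mathcal L_j$ whose closed ball of radius $\rho/2$ has mass greater than $1/2$. If there is none, choose any point.

\medskip\noindent\textbf{Step 3.} The \emph{votes} for taxon $j$ are $\widehat\bT_{jk}-\widetilde\bo_k$, $k\ne j$. Let $\widehat\bo_j$ be a vote with the largest number of votes within distance $2\rho$. Return
\[
\widehat\bO_{jk}=(\widehat\bo_j+\widehat\bo_k-\widehat\bT_{jk})/2,\qquad j,k\in[p].
\]

We call this the \emph{semidefinite estimator}. The \emph{integer estimator} also requires $\mu_u\in\{0,1\}$ in Step~1. Our guarantees hold for every feasible point. If there is none, the output may be set to zero.

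\subsection{Positive definiteness and refitting}\label{sec:refit}

To enforce positive definiteness, replace $\widehat\bO$ by a nearest array, in the norm $\max_{j,k}\|\bO_{jk}\|$, whose matrices have eigenvalues at least a given small constant. If the truth meets this constraint, the error at most doubles.

For inference we use a second, independent sample. Choose any $d$-weighting $w$ supported on $\{jk:\|\widehat\bO_{jk}\|\le4\rho\}$. With $\widehat\bT{}'$ computed from the second sample, let
\begin{equation}\label{eq:refit}
\check\bo=\operatorname*{arg\,min}_{x_1,\dots,x_p\in\R^H}\sum_{j<k}w_{jk}\|\widehat\bT{}'_{jk}-x_j-x_k\|^2,\qquad
\check\bO_{jk}=(\check\bo_j+\check\bo_k-\widehat\bT{}'_{jk})/2 .
\end{equation}

\subsection{Existing estimators and related work}

The closest work is that of \citet{molstad}, whose shared-sparsity model we adopt, and of \citet{cao}. The latter threshold the centered log-ratio covariance matrix, as do \citet{li} for heavy-tailed data. That matrix has zero row sums, so it cannot approximate $\Omega$ when most covariances are positive and of order one. The guarantees in these papers do not cover that case.

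Odd cycles govern identifiability in single-factor models with a \emph{known} zero pattern \citep{stanghellini,vicard}. Proposition~\ref{prop:id} combines this idea with the fact that one spare equation identifies a generic sparse vector \citep{baron}. Identification by a plurality of valid constraints is familiar from instrumental variables \citep{guo}. Bounded-density perturbations of worst-case inputs come from smoothed analysis \citep{beier}.

Our problem is also one of synchronization, with the active pairs as outliers. \citet{singer} reached inlier fractions of order $p^{-1/2}$ for uniform outliers on the circle. \citet{chen} treated known channels over finite alphabets, \citet{huang} treated real differences with biased outliers, and \citet{kolla} treated semi-random unique games with a small corrupted fraction. Here almost all pairs may be outliers, with unknown, unequal and dependent laws, and the sampling errors are dependent too.

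Constraints such as \eqref{eq:c1} are standard in relaxations of unique games and positioning problems \citep{arora,khoo}. Asking a program to certify its own regularity, as \eqref{eq:c3} does, follows work in robust statistics \citep{hopkins}. Our lower bound uses moment matching \citep{lepski}. It hides an atom inside a continuous law, much as in lower bounds for estimating a null distribution \citep{kotekal}.

\section{Computation}\label{sec:comp}

The analysis requires only that $\mathcal L_j$ contain a point within $2\epsilon$ of $\bo_j$ on the event
\begin{equation}\label{eq:event}
\max_{j,k}\|\widehat\bT_{jk}-\bT_{jk}\|\le\epsilon .
\end{equation}
We assume this from now on. The lists may depend on the data. Under Assumption \textbf{A1} below, a grid of mesh $\epsilon/\sqrt H$ in $[0,L^2]^H$ always works and has at most $(Cn)^{H/2}$ points. Step~1 is then a semidefinite program of polynomial size for each fixed $H$. If every taxon lies in a triangle of $Z$, one may instead list the fewer than $p^2$ points
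\begin{equation}\label{eq:tri}
\widehat t_{jkl}=(\widehat\bT_{jk}+\widehat\bT_{jl}-\widehat\bT_{kl})/2,
\end{equation}
and the size is polynomial in $p$ for all $H$. We do not claim that the integer estimator can be computed efficiently.

Neither estimator uses $Z$ or $\sigma$. A lower bound on $d$ is enough to run them, because a $d$-weighting can be rescaled to a $d'$-weighting for any $d'<d$.

\section{Statistical properties}

\subsection{Fixed covariance matrices}

Our basic assumptions are the following.
\begin{itemize}
\item[] \textbf{A1.} (Sampling). We have $H\le2\log p$ independent samples, each of $n\ge\log p$ independent and identically distributed compositions. Every centered log-abundance $Y$ satisfies $\E\exp(Y^2/L^2)\le2$.
\item[] \textbf{A2.} (Shared zeros). The zero graph $Z$ supports a $d$-weighting.
\end{itemize}
Constants $c,C,C_0,\dots$ are positive and depend only on $L$ and $\kappa$, and $p$ is assumed larger than such a constant. We take $\epsilon=C_0\sqrt{\log(p)/n}$, with $C_0$ as in Lemma~\ref{lem:noise} of the Appendix.

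Two quantities measure ties among the active fibers:
\begin{align*}
D(r)&=\max_j\sup_{z\in\R^H}\bigl|\{k: jk\text{ is active},\ \|\bO_{jk}-z\|\le r\}\bigr|,\\
\Psi&=\sum\exp\bigl\{-\|\bO_{jk}-\bO_{kl}+\bO_{lm}-\bO_{mj}\|^2/(18\epsilon^2)\bigr\}.
\end{align*}
The sum is over all $(j,k,l,m)$ with $jk$, $kl$, $lm$ and $mj$ active. It is a smoothed count of four-cycles that resemble cycles of zeros.
\begin{itemize}
\item[] \textbf{A3.} (Few ties). $D(8\rho)\le\kappa d/32$ and $\Psi\le(\kappa d/64)^4$.
\end{itemize}

\begin{thm}\label{thm:fixed}
Under \textbf{A1}--\textbf{A3}, with probability at least $1-1/p$, the semidefinite estimator satisfies
\begin{equation}\label{eq:rate}
\max_{j,k}\|\widehat\bO_{jk}-\bO_{jk}\|\le4\rho\le C\log(2p/d)\sqrt{\frac{\log p}{n}} .
\end{equation}
\end{thm}

The theorem includes the sparse case. If each taxon is in at most $s=o(p)$ active pairs, the adjacency matrix $w$ of $Z$ has $Q_w\succeq(p-2-2s)I_p$. Also $D\le s$ and $\Psi\le ps^3$. So \textbf{A2} and \textbf{A3} hold with $d=p$ and $\kappa=1/2$, and the error is $O(\sqrt{\log(p)/n})$ with no approximation term.

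It also includes dense matrices with $n$ far smaller than $p$. Fix $r$, take $3r$ latent factors, and divide the taxa equally among the $r$-subsets of the factors. Give each taxon independent $\mathrm{Uniform}[1,2]$ loadings on its subset and zero loadings elsewhere. Let $H=1$ and $\Omega=I_p+UU^\top$, where $U$ is the loading matrix. Then $Z$ is a blow-up of a Kneser graph, with degree $d=p\binom{2r}{r}/\binom{3r}{r}\le(2/3)^rp$ and least adjacency eigenvalue $-d/2$. Hence \textbf{A2} holds with $\kappa=1/2$.

Now let $p\to\infty$ and $\log(p)/n\to0$. Given row $j$ of $U$, the active $\Omega_{jk}$ are independent and bounded, with densities at most one. Hoeffding's inequality over a fixed fine grid of intervals gives $D(8\rho)=o_P(p)$. For four distinct taxa, the alternating sum in $\Psi$ is a nonzero polynomial in the loadings and has one of finitely many laws. Dominated convergence gives $\E\Psi=o(p^4)$. Thus \textbf{A3} holds with probability tending to one. For $r=12$, more than $99\%$ of the covariances are at least one, yet under \textbf{A1} all are estimated at rate $\sqrt{\log(p)/n}$.

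\subsection{Sample complexity for multiple populations}

To determine how the sample size depends on $d$ and $H$, we replace \textbf{A3} by a quantitative version of ``almost every''.
\begin{itemize}
\item[] \textbf{A4.} (Generic active entries). The array $\bO$ is random, with a fixed zero graph $Z$. The law of $(\Omega_{(h)jk}:h\in[H],\ j<k,\ jk\text{ active})$ is at most $2\Pi$, where $\Pi$ is a probability measure under which each coordinate has conditional density at most $1/\sigma$ given the others.
\end{itemize}
Under \textbf{A4}, Assumption \textbf{A1} is understood conditionally on $\bO$. The factor $2$ permits conditioning on positive definiteness.

For an example, start from any matrices that vanish on $Z$ and have eigenvalues bounded away from zero. Add independent centered uniform perturbations of width $\sigma\le c/\sqrt p$ to the active entries, and condition on positive definiteness. The starting entries may be large, of one sign, or chosen to mislead. The scale $p^{-1/2}$ arises because a dense perturbation has spectral norm of order $\sigma\sqrt p$. In this example $n_*$ is therefore at least of order $p$.

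\begin{thm}\label{thm:generic}
Suppose \textbf{A1}, \textbf{A2} and \textbf{A4} hold, and
\[
n\ge C\,n_*\log(p)\log^2(2p/d),\qquad n_*=\sigma^{-2}(p/d)^{2/H}.
\]
Then \eqref{eq:rate} holds with probability at least $1-2/p$
\begin{itemize}
\item[(a)] for the integer estimator, if $d\ge\log p$;
\item[(b)] for the semidefinite estimator, if $d\ge C\sqrt p$.
\end{itemize}
\end{thm}

The form of $n_*$ has a simple explanation. A wrong value of $\bo_j$ makes an active pair look uncorrelated in all populations with probability at most about $(\epsilon/\sigma)^H$. It thus gains up to $p(\epsilon/\sigma)^H$ false zeros, against $d$ true ones. The next result shows that no method can improve on this balance by more than logarithmic factors.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $\kappa\le1/3$, $2\le\Lambda\le p$, and
\[
\sigma\le c/\sqrt p,\qquad C\log p\le d\le p/(C\log p)^H,\qquad n\le c\,n_*/\log p .
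\]
For every estimator $\widetilde\Omega$ based on all $nH$ compositions, there is a model satisfying \textbf{A2} and \textbf{A4}, with Gaussian log-abundances, variances at most $4$ and eigenvalues in $[1/2,3\Lambda]$, under which
\[
\Pr\bigl(\|\widetilde\Omega-\Omega_{(1)}\|\ge\Lambda/4\bigr)\ge1/3 .
\]
\end{thm}

With $\Lambda=p$, this event forces the root mean square error of the $p^2$ entries to be at least $1/4$. In the range of Theorem~\ref{thm:lower}, the optimal entrywise error therefore falls from a constant to $n^{-1/2}$, up to logarithms, as $n$ passes from $cn_*/\log p$ to $Cn_*\log^3p$. With $\Lambda=2$, the theorem shows that bounded eigenvalues do not restore consistency in spectral norm.

When $H$ is of order $\log p$, the factor $(p/d)^{2/H}$ is bounded. In that case four zeros per row can suffice, in polynomial time. For each $j$, search for four distinct other taxa with $\|\widehat t_{jkl}-\widehat t_{jk'l'}\|\le3\epsilon$, in the notation of \eqref{eq:tri}. Set $\widehat\bo_j=\widehat t_{jkl}$ and form $\widehat\bO$ as in Step~3.

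\begin{prop}\label{prop:bowtie}
Suppose \textbf{A1} and \textbf{A4} hold, and each taxon lies in two triangles of $Z$ that have no other vertex in common. If $n\ge C\sigma^{-2}p^{12/H}\log p$, this estimator satisfies $\max_{j,k}\|\widehat\bO_{jk}-\bO_{jk}\|\le2\epsilon$ with probability at least $1-2/p$.
\end{prop}

\subsection{Agreement with the latent sample covariance matrix}

Let the second sample in Section~\ref{sec:refit} have $N=\lceil n\log p\rceil$ observations per population, so that it holds all but a vanishing fraction of the data. Let $S_{(h)}$ be the sample covariance matrix, with divisor $N$, of its unobserved log-abundances.

\begin{thm}\label{thm:eff}
In either case of Theorem~\ref{thm:generic}, suppose also that the log-abundances are Gaussian, $\max_h\|\Omega_{(h)}\|\le\Lambda$, $d\ge\log^5p$ and $n\ge n_*\log^{12}p$. With probability at least $1-4/p$, the estimator \eqref{eq:refit} satisfies
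\[
\sqrt N\max_{h,j,k}|\check\Omega_{(h)jk}-S_{(h)jk}|\le C\left(\frac1{\log p}+\Lambda\sqrt{\frac{\log p}{d}}\right).
\]
\end{thm}

If $\Lambda^2\log p=o(d)$, the right side tends to zero. Each entry of $\check\Omega_{(h)}$ then has the same root-$N$ limit distribution as if the absolute abundances had been measured.

\section{Discussion}

For matrices with few ties, the zeros need not be a majority. Their number affects the sample size through the factor $(p/d)^{2/H}$ in \eqref{eq:nstar}. Populations reduce this factor because they share zeros while their nonzero entries differ. Assumption \textbf{A4} excludes identical populations.

Several questions remain open. Our upper and lower bounds differ by a factor of order at most $\log^4p$. We do not know whether $n_*$ is attainable in polynomial time when $d\ll\sqrt p$ and $H$ is fixed. The least favorable densities in Theorem~\ref{thm:lower} oscillate, so smoothness assumptions might lower the threshold. Finally, our results are theoretical: the program in Step~1 is large, we have not studied it numerically, and we have not modeled zero counts.

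\appendix
\section{Proofs}

For a set $E$ of pairs, $B_E$ denotes the unsigned incidence matrix, so $(B_Eb)_{jk}=b_j+b_k$. Its nullity is the number of bipartite components of the graph $E$, counting isolated vertices.

\subsection{Proof of Proposition~\ref{prop:id}}

The arrays with the same $\bT$ as $\bO$ are $\bO_{jk}+b_j+b_k$, with $b_j\in\R^H$. Let $E\subset Z$ and let $F$ be a set of active pairs. If $|F|>p-\rk B_E$, then $B_F(\ker B_E)$ is a proper subspace of $\R^F$. Discard the null set of arrays for which $(\Omega_{(1)e})_{e\in F}$ lies in such a subspace for some $E$ and $F$.

Consider $b\ne0$, and let $E$ be the zeros it keeps and $F$ the zeros it creates. By the preceding paragraph, $|F|\le p-\rk B_E$. Under the stated condition $B_Z$ has rank $p$, so $E\ne Z$. Deleting a first row of $B_Z$ does not lower its rank, so $p-\rk B_E\le|Z\setminus E|-1$. Fewer zeros are created than lost.

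If the condition fails, there are $e$ and $x\ne0$ with $B_{Z\setminus\{e\}}x=0$. The complete graph without $e$ is connected and contains a triangle. Hence $x_l+x_m\ne0$ for some pair $lm\ne e$, which must be active. Then $b_j=-x_j\bO_{lm}/(x_l+x_m)$ creates the zero $lm$ and loses at most $e$. This $b$ tends to zero as the matrices approach $I_p$. \qed

\subsection{Two lemmas}

\begin{lem}\label{lem:noise}
Under \textbf{A1}, if $C_0$ is large enough, \eqref{eq:event} has probability at least $1-1/p$.
\end{lem}
\begin{proof}
Fix $j,k$ and let $z_{hi}$ be the log-ratios minus their expectations. Then
\[
\widehat\Theta_{(h)jk}-\Theta_{(h)jk}=n^{-1}\sum_i(z_{hi}^2-\E z_{hi}^2)-\bar z_h^2 .
\]
By Bernstein's inequality, the inner product of the vector of first terms with a fixed unit vector exceeds $x$ with probability at most $\exp\{-cn\min(x^2,x)\}$. For $(\bar z_h)_h$ the corresponding bound is $\exp(-cnx^2)$. Take a union bound over the pairs and over a $1/2$-net of the sphere of size $5^H\le p^4$. With probability $1-1/p$, both vectors have norm at most $C\sqrt{\log(p)/n}$ for every pair. Finally, $\|(\bar z_h^2)_h\|\le\|(\bar z_h)_h\|^2$ and $n\ge\log p$.
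\end{proof}

Put $b_u=x_u-\bo_{j_u}$ and $\mu(T)=\sum_{u\in T}\mu_u$. On \eqref{eq:event}, $V_{uv}>0$ implies
\begin{equation}\label{eq:fit}
\|b_u+b_v+2\bO_{j_uj_v}\|\le6\epsilon .
\end{equation}
Let $\mathrm{sp}(T)$ be the sum of $M_{uv}$ over the ordered pairs $u,v\in T$ that are \emph{spurious}, meaning that $j_uj_v$ is active and \eqref{eq:fit} holds.

\begin{lem}\label{lem:det}
Suppose \textbf{A2} and \eqref{eq:event} hold. Then Step~1 has an integer solution. If $D(8\rho)\le\kappa d/32$ and the solution used satisfies
\begin{equation}\label{eq:sp}
\mathrm{sp}(T)\le\kappa d\,\mu(T)/32\quad\text{for every set $T$ of nodes},
\end{equation}
then $\max_{j,k}\|\widehat\bO_{jk}-\bO_{jk}\|\le4\rho$.
\end{lem}
\begin{proof}
For feasibility, choose $u_j\in\mathcal N_j$ with $\|b_{u_j}\|\le2\epsilon$ and let $\mu$ be the indicator of these nodes. Put $M=\mu\mu^\top$. Set $V_{u_ju_k}=w_{jk}$, with $w$ from \textbf{A2}, and $V=0$ elsewhere.

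\emph{Step 1 concentrates near the truth.} Let $T_r=\{u:\|b_u\|>r\}$, and fix $0\le r\le JR$. Write $\mathrm{proj}_r$ for projection onto the centered ball of radius $r$, and define
\[
\phi(b)=R^{-1}\,\mathrm{proj}_R\{b-\mathrm{proj}_r(b)\}.
\]
This map is odd and $R^{-1}$-Lipschitz. Its norm is at most one, equals zero when $\|b\|\le r$, and equals one when $\|b\|\ge r+R$. Apply the matrix inequality in \eqref{eq:c3} to each coordinate of $f_u=\phi(b_u)$:
\[
\kappa d\,\mu(T_{r+R})\le\frac12\sum_{u,v}V_{uv}\|f_u+f_v\|^2\le\sum_{u\in T_r}\sum_vV_{uv}\|f_u+f_v\|^2 .
\]
There are three kinds of terms with $V_{uv}>0$.
\begin{itemize}
\item If $j_uj_v\in Z$, then \eqref{eq:fit} gives $\|f_u+f_v\|^2\le(6\epsilon/R)^2=\kappa/4$. By \eqref{eq:c3}, these terms total at most $\kappa d\mu(T_r)/4$.
\item If $j_uj_v$ is active and $v\in T_r$, the pair is spurious. These terms total at most $4\,\mathrm{sp}(T_r)\le\kappa d\mu(T_r)/8$.
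\item If $j_uj_v$ is active and $v\notin T_r$, then $\bO_{j_uj_v}$ is within $(r+6\epsilon)/2\le8\rho$ of $-b_u/2$. For each $u$ at most $D(8\rho)$ taxa $j_v$ qualify, and each carries weight at most $\mu_u$ by \eqref{eq:c1}. These terms total at most $\kappa d\mu(T_r)/8$.
\end{itemize}
Hence $\mu(T_{r+R})\le\mu(T_r)/2$. Since $JR=\rho/4$, we get $\mu(T_{\rho/4})\le2^{-J}p\le\kappa d/16$.

\emph{Step 2 is accurate for most taxa.} Call $k$ good if $\mu(T_{\rho/4}\cap\mathcal N_k)<1/2$. At most $\kappa d/8$ taxa are not good. If $k$ is good, every candidate within $\rho/4$ of $\bo_k$ is eligible in Step~2. The selected ball must contain one of these candidates, so $\|\widetilde\bo_k-\bo_k\|\le3\rho/4$.

\emph{Step 3 is accurate for all taxa.} The vote of a good $k$ for $j$ is within $\rho$ of $\bo_j-2\bO_{jk}$. By \eqref{eq:weight}, $j$ has at least $\kappa d$ neighbors in $Z$. So at least $7\kappa d/8$ votes lie within $\rho$ of $\bo_j$, and at least that many lie within $2\rho$ of $\widehat\bo_j$. Among the latter, at most $\kappa d/8$ come from taxa that are not good. At most $D(3\rho/2)\le\kappa d/32$ come from good $k$ with $jk$ active. One of them therefore comes from a good $k$ with $jk\in Z$, which gives $\|\widehat\bo_j-\bo_j\|\le3\rho$. Every fiber then has error at most $3\rho+\epsilon/2$.
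\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

By the two lemmas, it suffices to prove \eqref{eq:sp}. Write $M_{uv}=y_u^\top y_v$ with real vectors $y_u$. The entries of $M$ are nonnegative, so \eqref{eq:c1} with $k=j_u$ shows that vectors of the same taxon are orthogonal. For $t\in\R^H$, the vectors $F_j=\sum_{u\in T\cap\mathcal N_j}e^{it^\top b_u}y_u$ thus satisfy $\sum_j\|F_j\|^2=\mu(T)$. For any complex $p\times p$ matrix $A$, it follows that
\begin{equation}\label{eq:fourier}
\Bigl|\sum_{u,v\in T}M_{uv}A_{j_uj_v}e^{it^\top(b_u+b_v)}\Bigr|=\Bigl|\sum_{j,k}A_{jk}F_j^\top F_k\Bigr|\le\|A\|\,\mu(T).
\end{equation}

Let $t\sim \mathrm N\{0,I_H/(36\epsilon^2)\}$ and $g(z)=\E_te^{it^\top z}=\exp\{-\|z\|^2/(72\epsilon^2)\}$. Then $g>0$ everywhere, and $g(z)\ge1/2$ when $\|z\|\le6\epsilon$. Put $A(t)_{jk}=\exp(2it^\top\bO_{jk})$ for active $jk$, and $A(t)_{jk}=0$ otherwise. We obtain
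\begin{equation}\label{eq:spg}
\mathrm{sp}(T)\le2\,\E_t\sum_{u,v\in T}M_{uv}A(t)_{j_uj_v}e^{it^\top(b_u+b_v)} .
\end{equation}
By \eqref{eq:fourier}, this is at most $2\mu(T)\E_t\|A(t)\|$. Finally, $\E_t\|A(t)\|^4\le\E_t\tr[\{A(t)A(t)^*\}^2]=\Psi$, so \textbf{A3} gives \eqref{eq:sp}. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

We verify the hypotheses of Lemma~\ref{lem:det} outside an event that depends only on the active fibers and has $\Pi$-probability $O(p^{-2})$. With Lemma~\ref{lem:noise}, this proves the theorem.

Under $\Pi$, an active fiber has conditional density at most $\sigma^{-H}$ given any set of other fibers. It therefore falls in a ball of radius $16\rho$ with conditional probability at most $\alpha=(32\rho/\sigma)^H$. For any constant $\eta\in(0,1)$, the condition on $n$ with $C$ large gives $\alpha\le\eta d/p$. Let $m=\lfloor\kappa d/64\rfloor$. Since $m-1\ge\kappa d/128\ge\kappa\log(p)/128$, we can fix $\eta\le\kappa/128$ so small that
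\begin{equation}\label{eq:small}
(ep\alpha/m)^{m-1}\le p^{-7}.
\end{equation}

\emph{Ties within a row.} If $D(8\rho)\ge m$, some row has $m$ active fibers that all lie within $16\rho$ of the first of them. Hence
\begin{equation}\label{eq:row}
\Pi\{D(8\rho)\ge m\}\le p\binom pm\alpha^{m-1}\le p\,(ep/m)(ep\alpha/m)^{m-1}\le p^{-5}.
\end{equation}

\emph{Part (a).} Fix a set $E$ of $ms$ active pairs among $s$ taxa. Let $\mathcal F_E$ be the event that some $b_1,\dots,b_p\in\R^H$ satisfy $\|b_j+b_k+2\bO_{jk}\|\le6\epsilon$ for all $jk\in E$. Let $B$ consist of $r=\rk B_E\le s$ columns of $B_E$ that span its column space. Consider the random set
\[
\mathcal A=\{a\in(\R^H)^r:\|\bO_e-(Ba)_e\|\le9\epsilon\text{ for all }e\in E\}.
\]
On $\mathcal F_E$, some $a$ satisfies these inequalities with $3\epsilon$ in place of $9\epsilon$. Each row of $B$ has at most two ones, so moving each of the $r$ components of this $a$ by at most $3\epsilon$ keeps it in $\mathcal A$. Thus $\mathrm{vol}(\mathcal A)\ge v^r$ on $\mathcal F_E$, where $v$ is the volume of a ball of radius $3\epsilon$ in $\R^H$.

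Choose $r$ rows of $B$ that form a nonsingular matrix. Its determinant is an integer, so it has modulus at least one. Given the fibers of these rows, their $r$ inequalities define a set of volume at most $(3^Hv)^r$. Each point of that set satisfies the remaining inequalities with conditional probability at most $\alpha^{ms-r}$. By Fubini's theorem and Markov's inequality,
\[
\Pi(\mathcal F_E)\le3^{Hr}\alpha^{ms-r}\le3^{Hs}\alpha^{(m-1)s}.
\]
There are at most $p^s(ep/m)^{ms}$ choices of $E$, and $3^H\le p^3$. By \eqref{eq:small}, the union of all the events $\mathcal F_E$ has probability at most
\[
\sum_{s\ge1}\{p\,(ep/m)\,p^3p^{-7}\}^s\le2p^{-2}.
\]
An integer solution selects one node per taxon and has $M=\mu\mu^\top$. Outside this union, any $s\ge1$ selected nodes span fewer than $ms$ unordered spurious pairs. So $\mathrm{sp}(T)\le2m\,\mu(T)$, which implies \eqref{eq:sp}.

\emph{Part (b).} Order the active pairs. Let $\Pi_e$ be the conditional law of $\bO_e$ given the earlier fibers, and put $\widetilde A(t)_e=\int e^{2it^\top y}\,\Pi_e(dy)$, with zeros at the other entries. In \eqref{eq:spg}, write $A=\widetilde A+(A-\widetilde A)$. Simultaneously for all $z\in\R^H$,
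\[
\E_t\{e^{it^\top z}\widetilde A(t)_e\}=\int g(z+2y)\,\Pi_e(dy)\le(8\epsilon/\sigma)^H\le\alpha .
\]
Since $\sum_vM_{uv}=p\mu_u$, this bound and \eqref{eq:fourier} give
\begin{equation}\label{eq:spb}
\mathrm{sp}(T)\le2\bigl\{p\alpha+\E_t\|A(t)-\widetilde A(t)\|\bigr\}\mu(T).
\end{equation}

Fix $t$ and complex unit vectors $x,y$. Then $x^\top\{A(t)-\widetilde A(t)\}y$ is a sum of martingale differences bounded by $2|x_jy_k+x_ky_j|$, and the squares of these bounds sum to at most $8$. Apply Azuma's inequality to the real and imaginary parts, with $x$ and $y$ in a $1/4$-net of size $9^{2p}$. This gives, for all $s>0$,
\[
\Pi\{\|A(t)-\widetilde A(t)\|>s\}\le4\cdot9^{4p}e^{-cs^2}.
\]
Hence $\E_\Pi\exp\{c\|A(t)-\widetilde A(t)\|^2/2\}\le e^{Cp}$ for every $t$. By Jensen's inequality the same bound holds with the norm replaced by its average over $t$. By Markov's inequality that average is at most $C\sqrt p$, except with probability $e^{-p}$. Now $p\alpha\le\kappa d/128$, so \eqref{eq:spb} implies \eqref{eq:sp} once $d/\sqrt p$ exceeds a large constant. \qed

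\subsection{Proof of Theorem~\ref{thm:lower}}

We construct two priors that differ by a common shift of all covariances, and hide the zeros of each.

\emph{Two matrices with the same variation matrix.} Divide the taxa into nine classes, labeled by $(a,b)\in[3]^2$, whose sizes differ by at most one. Put
\[
G_{jk}=\mathbb I(a_j=a_k)\{3\,\mathbb I(b_j=b_k)-1\},\qquad
\Sigma_0=I_p+\frac\Lambda pG,\qquad \Sigma_1=\Sigma_0+\frac\Lambda p\one\one^\top .
\]
The matrix $G$ is positive semidefinite with $\|G\|\le3\lceil p/9\rceil\le p/2$. So both $\Sigma_0$ and $\Sigma_1$ have eigenvalues in $[1,1+3\Lambda/2]$. For $\iota\in\{0,1\}$, $\Sigma_\iota$ vanishes on $E_\iota$, where
\[
E_0=\{jk:a_j\ne a_k,\ b_j=b_k\},\qquad E_1=\{jk:a_j=a_k,\ b_j\ne b_k\}.
\]
Each $E_\iota$ is a disjoint union of three complete tripartite graphs. Its degrees are $2p/9+O(1)$ and its adjacency matrix $w$ satisfies $w\succeq-\lceil p/9\rceil I_p$. Hence $Q_w\succeq(p/9-3)I_p$.

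\emph{A hidden atom.} Let $K=\lceil6\log p\rceil$ and let $P_\ell$ be the Legendre polynomials. The function
\[
\chi_0(x)=\mathbb I(|x|\le1)\sum_{\ell=0}^K(\ell+\tfrac12)P_\ell(0)P_\ell(x)
\]
is even and satisfies $\int x^\ell\chi_0(x)\,dx=\mathbb I(\ell=0)$ for $0\le\ell\le K$. Also $\|\chi_0\|_\infty\le C_1K$. For $|x|\le1/2$ this follows from $|P_\ell(x)|\le C(\ell+1)^{-1/2}$ \citep[Theorem 7.3.3]{szego}. For $|x|>1/2$ it follows from the Christoffel--Darboux formula and $|P_\ell|\le1$.

Put
\[
q=4d/p,\qquad \tau=8C_1K\sigma q^{1/H},\qquad \chi_1(x)=\tau^{-1}\chi_0(x/\tau),\qquad \chi=\chi_1^{\otimes H}.
\]
The assumptions on $d$ and $n$ give $\tau\le2\sigma$ and $96n\tau^2\le K$. Let $\lambda$ be the uniform density on $[-2\sigma,2\sigma]^H$. Since $q\|\chi\|_\infty\le(8\sigma)^{-H}$, we have $q|\chi|\le\lambda/2$. Therefore
\[
\nu=q\delta_0+(\lambda-q\chi)
\]
is a probability measure with an atom of mass $q$ at zero. Under $\lambda$, and under the normalized continuous part of $\nu$, each coordinate is symmetric and has conditional density at most $3/(4\sigma)$ given the others.

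\emph{The priors.} Under prior $\iota$, let $\Omega_{(h)}=\Sigma_\iota+\xi_{(h)}$. Here $\xi$ is a symmetric array with zero diagonal and independent fibers, with law $\nu$ on $E_\iota$ and $\lambda$ elsewhere.

The zero graph $Z$ keeps each edge of $E_\iota$ independently with probability $q$. For a sum of independent positive semidefinite $p\times p$ matrices of norm at most $2$, whose mean has least eigenvalue $\beta$, the least eigenvalue falls below $(1-x)\beta$ with probability at most $pe^{-x^2\beta/4}$ \citep{tropp}. Apply this and the scalar Chernoff bound to the adjacency matrix $w$ of $Z$. As $d\ge C\log p$, with probability $1-o(1)$ its degrees are at most $d$ and $Q_w\succeq(d/3)I_p$. Thus \textbf{A2} holds.

A symmetric matrix with independent centered entries bounded by $2\sigma$ has norm at most $C\sigma\sqrt p\le1/4$, except with probability $e^{-p}$ \citep[Section 4.4]{vershynin}. So the event $\mathcal B=\{\max_h\|\xi_{(h)}\|\le1/2\}$ has conditional probability at least $1-He^{-p}$ given $Z$. Given $Z$ and $\mathcal B$, the prior satisfies \textbf{A4} and the stated bounds on variances and eigenvalues.

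\emph{Indistinguishability.} For $\xi\in\mathcal B$, let $\mathsf P_\xi$ be the law of $n$ draws from $\mathrm N(0,\Sigma_0+\xi_{(h)})$ for each $h$. For $\xi\notin\mathcal B$, put $\mathsf P_\xi=\mathsf P_0$. Replacing $\Sigma_0$ by $\Sigma_1$ adds a common Gaussian variable to all log-abundances of an observation, which does not alter its composition. It thus suffices to compare the mixtures of $\mathsf P_\xi$ under the two laws of $\xi$.

We change the law of one fiber $\xi_{jk}$ at a time, between $\lambda$ and $\nu$. Condition on the other fibers. Except with probability $He^{-p}$, the matrices $\xi_{(h)}$ with this fiber set to zero have norm at most $1/4$. Then $\mathcal B$ holds for every value of the fiber.

Fix $h$. Let $\Sigma\succeq(3/4)I_p$ be the covariance matrix when the fiber is zero. Let $\mathsf G_z$ be the law of the $h$th sample when $\xi_{(h)jk}=z$, and put $\mathsf L_z=d\mathsf G_z/d\mathsf G_0$. The matrix $\Delta=\Sigma^{-1/2}(e_je_k^\top+e_ke_j^\top)\Sigma^{-1/2}$ has rank two and norm at most $2$. Gaussian integration gives
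\[
\E_{\mathsf G_0}\mathsf L_z\mathsf L_{z'}=\det(I_p-zz'\Delta^2)^{-n/2}=\sum_{\ell\ge0}c_\ell(zz')^\ell,
\]
where $c_\ell\ge0$ and $\sum_\ell c_\ell x^\ell\le(1-4x)^{-n}$ for $0\le x<1/4$. The moments of $\chi_1-\delta_0$ vanish up to order $K$. Writing $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure, the Cauchy--Schwarz inequality gives
\begin{align*}
\Bigl\|\int\mathsf G_z\chi_1(z)\,dz-\mathsf G_0\Bigr\|_1^2
&\le\|\chi_1\|_1^2\sum_{\ell>K}c_\ell\tau^{2\ell}
\le\|\chi_1\|_1^2\,4^{-K}(1-16\tau^2)^{-n}\\
&\le\|\chi_1\|_1^2\,4^{-K}e^{32n\tau^2}\le\|\chi_1\|_1^2e^{-K}.
\end{align*}

Now $\lambda-\nu=q(\chi_1^{\otimes H}-\delta_0^{\otimes H})$, with $\|\chi_1\|_1\ge1$ and $q\|\chi_1\|_1^H\le1/2$. Telescoping over the populations shows that the conditional mixtures differ by at most $He^{-K/2}$. After at most $p^2$ changes, the total variation distance between the two mixtures is at most $p^2H(e^{-p}+e^{-K/2})$. This is $o(1)$, because the assumptions on $d$ force $H\le\log p$.

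\emph{Conclusion.} On $\mathcal B$, the quantity $\one^\top\Omega_{(1)}\one/p$ is within $1/2\le\Lambda/4$ of $\one^\top\Sigma_\iota\one/p$. These two centers differ by $\Lambda$. An estimate with spectral error below $\Lambda/4$ therefore determines $\iota$. So under one of the priors, conditioned on $\mathcal B$ and \textbf{A2}, the error is at least $\Lambda/4$ with probability at least $1/2-o(1)$. Averaging over $Z$ gives a fixed zero graph for which this probability is at least $1/3$. \qed

\subsection{Proof of Proposition~\ref{prop:bowtie}}

On \eqref{eq:event}, $\widehat t_{jkl}$ is within $3\epsilon/2$ of $t_{jkl}=\bo_j-\bO_{jk}-\bO_{jl}+\bO_{kl}$. So the search succeeds, and any accepted choice has $\|t_{jkl}-t_{jk'l'}\|\le6\epsilon$. The six pairs involved are distinct. If one of them is active, this inequality has $\Pi$-probability at most $(12\epsilon/\sigma)^H\le p^{-6}/2$. There are at most $p^5$ choices. Hence, outside an event of probability $1/p$, only triangles of $Z$ are accepted. Then $\|\widehat\bo_j-\bo_j\|\le3\epsilon/2$ for all $j$, and the claim follows. \qed

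\subsection{Proof of Theorem~\ref{thm:eff}}

Work on the event \eqref{eq:rate}. A weighting as in Section~\ref{sec:refit} exists by \textbf{A2}, and every pair in the support of the chosen $w$ has $\|\bO_{jk}\|\le8\rho$. The condition on $n$ gives $\alpha\le C(d/p)\log^{-9/2}p$. Thus \eqref{eq:small} and \eqref{eq:row} also hold with $m=\lceil d/\log^4p\rceil+1$. So $D(8\rho)\le2d/\log^4p$, except with probability $2p^{-5}$.

Fix $h$ and omit it from the notation. Since $\widehat\Theta'_{jk}=S_{jj}+S_{kk}-2S_{jk}$, the difference $\check\Omega_{jk}-S_{jk}$ is the average of $\check\omega_j-S_{jj}$ and $\check\omega_k-S_{kk}$. The normal equations of \eqref{eq:refit} give
\[
\check\omega_j-S_{jj}=-\tr(\Gamma S),\qquad \Gamma_{kl}=w_{kl}(\gamma_k+\gamma_l),\qquad \gamma=Q_w^{-1}e_j .
\]
We have $\|\Gamma\|_F^2\le2\gamma^\top Q_w\gamma\le2/(\kappa d)$. The symmetric matrix $I_p-Q_w/(2d)$ has absolute row sums equal to one and spectral norm at most $1-\kappa/2$. Its Neumann series gives
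\[
\|\gamma\|_1\le\frac1{2d}\sum_{\ell\ge0}\min\{1,\sqrt p\,(1-\kappa/2)^\ell\}\le\frac{C\log p}{d}.
\]

Condition on $\bO$ and the first sample. Then $NS$ is Wishart with $N-1$ degrees of freedom, and
\[
|\E\tr(\Gamma S)|\le|\tr(\Gamma\Omega)|\le2\|\gamma\|_1\,8\rho\,D(8\rho)\le\frac{C\rho}{\log^3p}\le\frac{C}{\sqrt N\log p}.
\]
By Bernstein's inequality for weighted sums of chi-squared variables, except with probability $2p^{-3}$,
\[
|\tr(\Gamma S)-\E\tr(\Gamma S)|\le C\|\Omega^{1/2}\Gamma\Omega^{1/2}\|_F\sqrt{\frac{\log p}{N}}\le C\Lambda\sqrt{\frac{\log p}{Nd}} .
\]
A union bound over $j$ and $h$ completes the proof. \qed

\end{document}
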